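\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Cs}{\mathcal{C}}
\newcommand{\Xr}{\mathcal{X}_r}
\newcommand{\F}{\mathcal{F}}
\newcommand{\sg}{\sigma^{\top}\nabla}

\begin{document}
\title{Lossless Convexification of Reach-avoid Controllers Synthesis under Isotropic Input Noise with at Least Four Unconstrained Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we study the least $L^2$ modification of a nominal controller that makes a stochastic system reach a target safely, with probability at least $h(x)$, from every safe state $x$. Xue posed this problem and bounded its optimum from above by control guidance-barrier conditions. Searching for the barrier function together with the controller is a bilinear problem. We consider smooth control-affine systems, possibly underactuated, whose inputs are unconstrained and linearly independent and whose noise enters isotropically through the input channels. We first construct a convex program, in the logarithm of the failure probability, whose value bounds the optimum from below. Then we prove that the bound is exact when there are at least four inputs, under two conditions: the target is reached safely with positive probability from every safe state, which is necessary for feasibility, and the barrier inequality can be met strictly on the boundary of the safe set. The number four is sharp. With three inputs the gap can be arbitrarily large, because of a Harnack-type inequality in $\R^3$ that involves only the $L^2$ norm of the drift. Finally, for polynomial data the convex program is approximated arbitrarily well by semi-definite programs.
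\end{abstract}

\section{Introduction}
Safety-critical systems often come with a controller that was designed for performance and carries no guarantee. A common remedy is to change this controller as little as possible until the specification holds. For systems subject to noise, a basic specification is probabilistic reach-avoid: with a prescribed probability, the state should enter a target set before it leaves a safe set.

Xue \cite[Problem 2]{xue2023} formulated this task for stochastic differential equations. The safe set is $\{h>0\}$, the reach-avoid probability must be at least $h(x)$ from every safe state $x$, and the change of controller is measured in $L^2$ of the safe set. The sufficient conditions of \cite{xue2023} use $h$ itself as the barrier function. They can be infeasible when the problem is feasible, and they do not tell how far the resulting controller is from optimal. If the barrier function is left free, it multiplies the unknown controller, and the search is no longer convex.

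In this paper we show that, for a class of nonlinear systems with arbitrary smooth drift, the global optimum is nevertheless the value of an explicit convex program. The key is to give the system a fictitious second actuator, which moves the state instantly into the target at a rate $\kappa(x)$ and is charged $2\kappa(x)$. At this price the problem becomes convex in the logarithm of the failure probability. With four or more inputs, an ordinary smooth feedback can imitate the fictitious actuator at the same price, up to an arbitrarily small error.

All results concern smooth systems with unconstrained, linearly independent inputs and with nonsingular noise in the input channels (Assumption \ref{as1}). The contributions are as follows.
\begin{enumerate}
\item We give a convex program that bounds from below the cost of every locally Lipschitz reach-avoid controller (Theorem \ref{thm:lower}).
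\item For isotropic noise and at least four inputs, we prove that its value is the optimal cost (Theorem \ref{thm:exact}). This needs a reachability condition and a boundary condition (Assumption \ref{as2}), but neither ellipticity nor a Lie bracket condition. For anisotropic noise the optimum is determined up to the condition number of the noise covariance.
\item We prove that exactness can fail with three inputs, even for controlled Brownian motion in a ball (Theorem \ref{thm:gap}).
\end{enumerate}

\subsection*{Related Work}
Stochastic barrier certificates were developed for verification in \cite{prajna2007} and for synthesis in, among others, \cite{clark2021,santoyo2021,xue2023}. These works give sufficient conditions. Recent converse theorems such as \cite{xueong2026}, which is set in discrete time, show that certificates exist for a given closed loop. They do not optimize the controller.

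Synthesis problems have been convexified through density functions \cite{prajna2004} and occupation measures \cite{fleming1989}. The logarithmic transformation \cite{fleming1978} linearizes the Bellman equation under the same matching of noise and inputs that we use; see \cite{kappen2005}, and \cite{deangelis2026} for state constraints. In those optimal control problems the cost accumulates along trajectories. Here it is an integral over the state space, and one feedback must meet a separate chance constraint at each initial state. Our final relaxation replaces an equality by an inequality, as in lossless convexification \cite{acikmese2011}, but it is exact for a different reason. We know of no earlier exact convex formulation of the problem in \cite{xue2023}.

The proofs borrow several ideas. Many small absorbing sets act like a killing rate: this is the ``strange term'' of Cioranescu and Murat \cite{cioranescu1997}, used to relax design problems in \cite{buttazzo1991}. Tartar found that oscillating drifts bounded in $L^2$ can create a zero-order term; see \cite{briane2012}. We also use Doob's transform, Richberg's regularized maximum (see \cite{harvey2020}), a propagation argument in the style of Bony \cite{bony1969}, and the selection of good spheres, as in \cite{bella2021}.

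Section \ref{sec:main} states the problem and the results, Section \ref{sec:ex} gives two examples, and Section \ref{sec:con} concludes. Proofs are in the Appendix.

We write $|\cdot|$ for the Euclidean norm, $t^+=\max\{t,0\}$, $B_r(x)$ for an open ball, $B_r=B_r(0)$, and $|\mathbb{S}^{n-1}|$ for the area of the unit sphere in $\R^n$. Smooth means $C^\infty$, and smooth on a compact set means smooth near it. The time-one flow of a vector field $Y$ from $x$ is $\exp(Y)x$.

\section{Reach-avoid Controllers Synthesis for Stochastic Systems}
\label{sec:main}
In this section we recall the synthesis problem and present its convex form.

\subsection{Preliminaries}
Consider the It\^o system
\begin{equation}
\label{sde}
dx=(f(x)+g(x)u)\,dt+\sigma(x)\,dW,
\end{equation}
where $x\in\R^n$, $u\in\R^m$, and $W$ is an $m$-dimensional Wiener process. We are given a nominal controller $k$, a safe set $\Cs=\{h>0\}$ and a target set $\Xr$. Put $G=\overline{\Cs}\setminus\Xr$. The following is assumed throughout.

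\begin{assumption}
\label{as1}
\begin{enumerate}
\item The functions $f,g,k,h$ are smooth, $\Cs$ is bounded, and $\nabla h\neq0$ on $\{h=0\}$.
\item $\Xr$ is open, $\overline{\Xr}\subset\Cs$, $h\le1$ on $\Xr$, and $h<1$ on $G$.
\item $g$ has rank $m$ on $\Cs$, and $\sigma=g\Theta$ for a smooth, everywhere invertible $m\times m$ matrix $\Theta(x)$.
\end{enumerate}
\end{assumption}
The noise is called \emph{isotropic} if $\Theta=\varepsilon(x)I$ with $\varepsilon>0$. The system then reads $dx=f\,dt+g\,(u\,dt+\varepsilon\,dW)$.

\begin{definition}[Reach-avoid Controllers \cite{xue2023}]
For a locally Lipschitz $u:\R^n\to\R^m$, let $P_u(x)$ be the probability that the closed-loop solution from $x$ enters $\Xr$ before leaving $\Cs$. We call $u$ a reach-avoid controller if $P_u\ge h$ on $\Cs$.
\end{definition}

\begin{problem}[\cite{xue2023}]
\label{prob}
Find the infimum $J^*$ of $\int_{\Cs}|u-k|^2dx$ over all reach-avoid controllers $u$.
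\end{problem}

We measure the modification in units of the noise by writing $u=k+\Theta v$. The closed-loop generator is then
\[
\A_v q=\A q+v\cdot\sg q,
\]
where $\A q=(f+gk)\cdot\nabla q+\frac12\operatorname{tr}(\sigma^{\top}\nabla^2q\,\sigma)$. For a continuous weight $\rho>0$ on $\overline{\Cs}$, put
\[
I_Q(v)=\int_Q\rho|v|^2dx,
\]
and let $J_\rho$ be the infimum of $I_{\Cs}(v)$ over all reach-avoid controllers. For isotropic noise, $J^*=J_{\varepsilon^2}$.

The exactness theorem needs two further conditions.
\begin{assumption}
\label{as2}
\begin{enumerate}
\item $P_k>0$ on $\Cs$.
\item At every point of $\partial\Cs$, either $g^{\top}\nabla h\ne0$ or $\A h>0$.
\end{enumerate}
\end{assumption}

\begin{remark}
The first condition is necessary for feasibility, since $P_u(x)>0$ implies $P_k(x)>0$ by Girsanov's theorem. The second says that some input gives $\A_vh>0$ on $\partial\Cs$. Both stochastic conditions of \cite{xue2023} require $\A_vh\ge0$ on all of $G$.
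\end{remark}

\subsection{Reach-avoid Controllers Synthesis}
\subsubsection{Logarithmic Control Guidance-barrier Functions}
We write a bound on the failure probability as $e^{-w}$. With $\psi=-\log(1-h)$, the specification becomes $w\ge\psi$.

\begin{definition}
A smooth function $w$ on $G$ is a logarithmic control guidance-barrier function if $w\ge\psi$ on $G$ and $w=0$ on $\partial\Cs$. The set of these functions is denoted by $\mathcal{W}$.
\end{definition}

For any smooth $w$, define
\begin{equation}
\label{H}
H[w]=\max_{0\le s\le1}\big\{-2s\,\A w+s(1-s)|\sg w|^2\big\}.
\end{equation}
At each point, $H[w]$ is a maximum of convex functions of $w$, and $H[w]\ge0$. The set $\mathcal{W}$ is convex and contains $\psi$. Hence
\begin{equation}
\label{cp}
J^c_\rho=\inf_{w\in\mathcal{W}}\int_G\rho\,H[w]\,dx
\end{equation}
is a convex program with a finite value.

\begin{proposition}
\label{prop:H}
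Let $w$ be smooth, $q=e^{-w}$ and $\xi=\sg w$. The following hold at every point.
\begin{enumerate}
\item We have
\begin{equation}
\label{rescue}
H[w]=\min_{v\in\R^m,\,\kappa\ge0}\{|v|^2+2\kappa\mid \A_vq\le\kappa q\}.
\end{equation}
The minimum is attained by the continuous functions $v_w=s^*\xi$ and $\kappa_w=(-\A w-\frac12|\xi|^2)^+$, where $s^*$ is a maximizer in \eqref{H}.
\item $c\ge H[w]$ if and only if, for some $\beta$,
\begin{equation}
\label{lmi}
\begin{pmatrix}c&\A w-\frac\beta2\\ \A w-\frac\beta2&\beta\end{pmatrix}\succeq0,\quad
\begin{pmatrix}\beta&\xi^{\top}\\ \xi&I\end{pmatrix}\succeq0.
\end{equation}
\end{enumerate}
\end{proposition}

The usual bilinear barrier condition is the constraint in \eqref{rescue} with $\kappa=0$. The variable $\kappa$ is the fictitious actuator of the Introduction, and we call it the \emph{rescue rate}.

\begin{theorem}
\label{thm:lower}
Under Assumption \ref{as1}, $J^c_\rho\le J_\rho$.
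\end{theorem}

If $w$ needs no rescue, it yields controllers directly, for any number of inputs.

\begin{proposition}
\label{prop:rec}
Under Assumption \ref{as1}, if $w\in\mathcal{W}$ and $\A w+\frac12|\sg w|^2>0$ on $G$, then $J_\rho\le\int_G\rho H[w]\,dx$. This cost is approached by smooth reach-avoid controllers that converge to $k+\Theta v_w$ uniformly on $G$.
\end{proposition}

\subsubsection{Exactness with at Least Four Inputs}
The main result removes the restriction on $w$.

\begin{theorem}
\label{thm:exact}
Let Assumptions \ref{as1} and \ref{as2} hold, and let $m\ge4$. Then smooth reach-avoid controllers exist, and for every continuous weight $\rho>0$,
\[
J_\rho=J_\rho^c .
\]
This value is approached by smooth controllers. In particular, $J^*=J^c_{\varepsilon^2}$ for isotropic noise. In general $J^c_{\rho_-}\le J^*\le J^c_{\rho_+}$, where $\rho_-(x)$ and $\rho_+(x)$ are the smallest and largest eigenvalues of $\Theta^{\top}\Theta$.
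\end{theorem}

The controllers in the proof have three parts, apart from a thin boundary layer. The first is close to $v_w$. The second attracts the state to a fine array of traps of codimension $m$. It captures the state at rate $\kappa_w$, and its cost tends to $2\int\rho\kappa_w$. The third carries the captured state to the target through thin channels. Confinement to a channel takes an input of the order of the inverse distance to it, and this is square integrable in codimension at least three. Thus three inputs confine the state at negligible cost, while a fourth moves it along.

\subsubsection{Failure of Exactness with Three Inputs}
This count of inputs cannot be improved.

\begin{theorem}
\label{thm:gap}
Consider $dx=u\,dt+dW$ in $\R^3$, with $k=0$, $\Cs=B_5$ and $\Xr=B_1$. For every $N>0$ there is a function $h$ such that Assumptions \ref{as1} and \ref{as2} hold, $J_1^c\le1/N$, and $N\le J^*<\infty$.
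\end{theorem}

\subsubsection{Semi-definite Programming}
Suppose that $f,g,\sigma,k,h$ are polynomial, and that $G$ is described by finitely many polynomial inequalities $\gamma_j\ge0$, one of which is a ball constraint $R^2-|x|^2\ge0$. Call a symmetric polynomial matrix \emph{certified} if it equals $S_0+\sum_j\gamma_jS_j$ with sum-of-squares matrices $S_j$. Fix $\bar h$ with $\max_Gh\le\bar h<1$, and consider
\begin{equation}
\label{sdp}
\begin{split}
\inf\ &\int_G\rho\,c\,dx\\
\text{s.t. }&w=\sum_{j=1}^d\frac{h^j}{j}+\frac{h^{d+1}}{1-\bar h}+h\,w_1,\\
&w_1\text{ and the matrices in \eqref{lmi} are certified,}
\end{split}
\end{equation}
over polynomials $w_1,c,\beta$. For fixed $d$ and bounded degrees this is a semi-definite program. Its objective involves the moments of $\rho\,dx$ on $G$.

\begin{proposition}
\label{prop:sdp}
For such data, the infimum of \eqref{sdp} over $d$ and over all degrees equals $J^c_\rho$.
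\end{proposition}

\section{Examples}
\label{sec:ex}
This section compares the optimum with the conditions of \cite{xue2023}.

\begin{example}
Let $dx=u\,dt+dW$ in $\R^n$ with $n\ge4$, $k=0$, $h=1-|x|^2$ and $\Xr=B_{r_0}$, where $0<r_0<1$. Then $\psi=-2\log|x|$, the maximum in \eqref{H} is at $s=1$, and $H[\psi]=2(n-2)/|x|^2$. Theorem \ref{thm:exact} gives
\[
J^*\le2|\mathbb{S}^{n-1}|(1-r_0^{n-2}).
\]
For a lower bound, take $s=\sin^2\vartheta$ in \eqref{H}, where $\vartheta$ is harmonic, equal to $0$ on $\partial\Xr$ and to $\pi/2$ on $\partial\Cs$. Every $w\in\mathcal{W}$ has inward normal derivative at least $2$ on $\partial\Cs$. Integrating by parts and completing the square gives
\[
\int_GH[w]\ge2|\mathbb{S}^{n-1}|-\int_G|\nabla\vartheta|^2 .
\]
Hence $J^*=2|\mathbb{S}^{n-1}|+O(r_0^{n-2})$ as $r_0\to0$.

The conditions of \cite{xue2023} force $|u|\ge n/(2|x|)$ on $G$. Every controller satisfying them therefore costs at least $\frac{n^2}{8(n-2)}J^*$, a factor that is unbounded in $n$.
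\end{example}

\begin{example}
Consider the underactuated system
\[
dx_1=x_2\,dt,\qquad dx_2=u\,dt+\varepsilon\,dW,
\]
with $x_1,x_2\in\R^m$, $m\ge4$ and any smooth $k$. Let $h=1-|x_1|^2-|x_1+x_2|^2$ and $\Xr=\{h>1-r_0^2\}$, where $0<2r_0^2<m\varepsilon^2<2$.

Where $g^{\top}\nabla h=0$, we have $x_2=-x_1$ and $\A_vh=2|x_1|^2-m\varepsilon^2$ for all $v$. This is negative on $\partial\Xr$, so the conditions of \cite{xue2023} are infeasible. It is positive on $\partial\Cs$, as Assumption \ref{as2} requires. Without noise, $u=-2(x_1+x_2)$ gives $\dot h=2(1-h)$, so $P_k>0$ on $\Cs$ by the support theorem \cite{stroock1972}. By Theorem \ref{thm:exact}, smooth reach-avoid controllers exist, and the infimum of their costs is \eqref{cp} with $\rho=\varepsilon^2$.
\end{example}

\section{Conclusion}
\label{sec:con}
Under Assumptions \ref{as1} and \ref{as2}, with isotropic noise and at least four inputs, the optimal cost of enforcing a probabilistic reach-avoid specification from every safe state is the value of a convex program. With fewer inputs the program still gives a lower bound, which can be far from the optimum.

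We do not claim that the infimum is attained. Where the rescue rate is positive, our nearly optimal controllers use large inputs on thin sets. Exactness under input bounds is not addressed. Neither is noise that does not match the input channels, as in the stochastic example of \cite{xue2023}.

\begin{thebibliography}{99}
\bibitem{acikmese2011} B.~A\c{c}{\i}kme\c{s}e and L.~Blackmore. Lossless convexification of a class of optimal control problems with non-convex control constraints. \emph{Automatica}, 47:341--347, 2011.
\bibitem{bella2021} P.~Bella and M.~Sch\"affner. Local boundedness and Harnack inequality for solutions of linear nonuniformly elliptic equations. \emph{Comm. Pure Appl. Math.}, 74:453--477, 2021.
\bibitem{bony1969} J.-M. Bony. Principe du maximum, in\'egalit\'e de Harnack et unicit\'e du probl\`eme de Cauchy pour les op\'erateurs elliptiques d\'eg\'en\'er\'es. \emph{Ann. Inst. Fourier}, 19:277--304, 1969.
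\bibitem{briane2012} M.~Briane and P.~G\'erard. A drift homogenization problem revisited. \emph{Ann. Sc. Norm. Super. Pisa Cl. Sci.}, 11:1--39, 2012.
\bibitem{buttazzo1991} G.~Buttazzo and G.~Dal~Maso. Shape optimization for Dirichlet problems: relaxed formulation and optimality conditions. \emph{Appl. Math. Optim.}, 23:17--49, 1991.
\bibitem{cioranescu1997} D.~Cioranescu and F.~Murat. A strange term coming from nowhere. In \emph{Topics in the Mathematical Modelling of Composite Materials}. Birkh\"auser, 1997.
\bibitem{clark2021} A.~Clark. Control barrier functions for stochastic systems. \emph{Automatica}, 130:109688, 2021.
\bibitem{deangelis2026} T.~De~Angelis and E.~Ekstr\"om. A class of stochastic control problems with state constraints. arXiv:2603.04880, 2026.
\bibitem{ethier1986} S.~N. Ethier and T.~G. Kurtz. \emph{Markov Processes: Characterization and Convergence}. Wiley, 1986.
\bibitem{fleming1978} W.~H. Fleming. Exit probabilities and optimal stochastic control. \emph{Appl. Math. Optim.}, 4:329--346, 1978.
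\bibitem{fleming1989} W.~H. Fleming and D.~Vermes. Convex duality approach to the optimal control of diffusions. \emph{SIAM J. Control Optim.}, 27:1136--1155, 1989.
\bibitem{gilbarg2001} D.~Gilbarg and N.~S. Trudinger. \emph{Elliptic Partial Differential Equations of Second Order}. Springer, 2001.
\bibitem{harvey2020} F.~R. Harvey, H.~B. Lawson, and S.~Pli\'s. The Richberg technique for subsolutions. \emph{Comm. Anal. Geom.}, 28:1787--1806, 2020.
\bibitem{kappen2005} H.~J. Kappen. Linear theory for control of nonlinear stochastic systems. \emph{Phys. Rev. Lett.}, 95:200201, 2005.
\bibitem{moser1971} J.~Moser. A sharp form of an inequality by N. Trudinger. \emph{Indiana Univ. Math. J.}, 20:1077--1092, 1971.
\bibitem{prajna2007} S.~Prajna, A.~Jadbabaie, and G.~J. Pappas. A framework for worst-case and stochastic safety verification using barrier certificates. \emph{IEEE Trans. Automat. Control}, 52:1415--1428, 2007.
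\bibitem{prajna2004} S.~Prajna, P.~A. Parrilo, and A.~Rantzer. Nonlinear control synthesis by convex optimization. \emph{IEEE Trans. Automat. Control}, 49:310--314, 2004.
\bibitem{santoyo2021} C.~Santoyo, M.~Dutreix, and S.~Coogan. A barrier function approach to finite-time stochastic system verification and control. \emph{Automatica}, 125:109439, 2021.
\bibitem{scherer2006} C.~W. Scherer and C.~W.~J. Hol. Matrix sum-of-squares relaxations for robust semi-definite programs. \emph{Math. Program.}, 107:189--211, 2006.
\bibitem{stroock1972} D.~W. Stroock and S.~R.~S. Varadhan. On the support of diffusion processes with applications to the strong maximum principle. In \emph{Proc. Sixth Berkeley Symp.}, vol.~3, 1972.
\bibitem{xue2023} B.~Xue. Reach-avoid controllers synthesis for safety critical systems. arXiv:2302.14565, 2023.
\bibitem{xueong2026} B.~Xue and C.-H.~L. Ong. Converse barrier certificates for set-based stochastic reach-avoid verification. arXiv:2608.30318, 2026.
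\end{thebibliography}

\section{Appendix}
Fix a smooth convex function $M$ with $M(t)=t^+$ for $|t|\ge1$ and $M''>0$ on $(-1,1)$. Put $M_\eta(t)=\eta M(t/\eta)$, so that $t^+\le M_\eta(t)\le t^++\eta$. The letter $C$ denotes constants that may change from line to line.

\medskip
\textbf{The proof of Proposition \ref{prop:H}:}
\begin{proof}
Let $\mu=|\xi|^2-2\A w$. Then $\A_vq=q(\mu/2-v\cdot\xi)$, and the expression maximized in \eqref{H} is $s\mu-s^2|\xi|^2$. If $\A_vq\le\kappa q$ with $\kappa\ge0$, and $0\le s\le1$, then
\[
s\mu-s^2|\xi|^2\le2s\,v\cdot\xi-s^2|\xi|^2+2s\kappa\le|v|^2+2\kappa .
\]
Consider the three cases $\mu\le0$, $0<\mu\le2|\xi|^2$ and $\mu>2|\xi|^2$. Respectively,
\[
v_w=0,\ \frac{\mu\xi}{2|\xi|^2},\ \xi,\qquad H[w]=0,\ \frac{\mu^2}{4|\xi|^2},\ \mu-|\xi|^2 .
\]
In each case $(v_w,\kappa_w)$ is feasible and gives equality. The function $v_w$ is continuous because $s^*$ is continuous where $\xi\neq0$, and $|v_w|\le|\xi|$.

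Suppose \eqref{lmi} holds. The second matrix gives $\beta\ge|\xi|^2$, and testing the first on $(1,s)$ gives $c\ge H[w]$. Conversely, $\beta=\max\{|\xi|^2,2|\A w|\}$ satisfies $\beta H[w]=(\A w-\beta/2)^2$ in all three cases.
\end{proof}

The next lemma passes from a fixed controller to a smooth certificate. Approximations of this kind are familiar from convex duality \cite{fleming1989}; we prove the form that we need. Set $P_u=0$ on $\partial\Cs$.

\begin{lemma}
\label{lem:conv}
Let $u=k+\Theta v$ be locally Lipschitz, let $\varphi\le P_u$ be upper semicontinuous on $\overline{\Cs}$, and let $\delta>0$. There are $\lambda\in(0,1]$ and a smooth $p$ with $\varphi-\delta\le p<1$ on $\overline{\Cs}$, $p<0$ on $\partial\Cs$, and $\A_vp>\lambda p$ on $G$.
\end{lemma}
\begin{proof}
Cut off the coefficients outside a neighborhood of $\overline{\Cs}$, and let $X$ be the resulting diffusion. Its drift is Lipschitz, and its diffusion matrix has bounded second derivatives. Under these conditions the closure of $\A_v$ on $C_c^\infty(\R^n)$ generates the Feller semigroup of $X$ \cite[Ch.~8, Thm.~2.5]{ethier1986}.

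Choose continuous $\alpha_j\ge0$ with compact support in $\Xr$, increasing to $\infty$ on $\Xr$. Let $\zeta_j$ be the exit time from $\{h>1/j\}$, and put
\[
F_j(x)=\mathbb{E}_x\int_0^{\zeta_j}\alpha_j(X_t)\,e^{-t/j-\int_0^t\alpha_j(X_s)ds}\,dt .
\]
By Fatou's lemma, $F_j$ is lower semicontinuous. Also $F_j=\mathbb{E}_x[e^{-T_j/j};T_j<\zeta_j]$, where $T_j$ is the time at which $\int_0^t\alpha_j(X_s)ds$ exceeds an independent unit exponential variable. The times $T_j$ decrease to the entrance time of the open set $\Xr$. Hence $F_j$ increases to $P_u$. By compactness, $F_j>\varphi-\delta/4$ on $\overline{\Cs}$ for some $j$.

Put $\lambda=1/j$, $\alpha=\alpha_j$, $\beta=N\min\{1,(1/j-h)^+\}$, and
\[
F(x)=\mathbb{E}_x\int_0^{\infty}\alpha(X_t)\,e^{-\lambda t-\int_0^t(\alpha+\beta)(X_s)ds}\,dt .
\]
Then $F_j\le F\le1$. By the Feynman--Kac formula, $F$ is in the domain of the generator, and $\A_vF=(\lambda+\alpha+\beta)F-\alpha$. This is at least $\lambda F$ on $G$. On $\partial\Cs$ we have $\beta>0$, so $F$ decreases to $0$ there as $N\to\infty$. By Dini's theorem we may assume $F<\delta/4$ on $\partial\Cs$.

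Choose $\tilde F\in C_c^\infty$ with $|\tilde F-F|+|\A_v\tilde F-\A_vF|<\lambda\delta/4$, and let $p=\tilde F-\delta/2$. Then $F-3\delta/4<p<F-\delta/4$, and $\A_vp>\lambda(F-\delta/4)$ on $G$. All claims follow.
\end{proof}

\textbf{The proof of Theorem \ref{thm:lower}:}
\begin{proof}
Let $k+\Theta v$ be a reach-avoid controller, and take $p$ from Lemma \ref{lem:conv} with $\varphi=h$. Since $p\ge-\delta$, we have $\A_v(1-p)\le\delta(1-p)$ on $G$. Put $w_\delta=-\log(1-p)$. By \eqref{rescue}, $H[w_\delta]\le|v|^2+2\delta$. Moreover, $w_\delta<0$ on $\partial\Cs$, and $w_\delta\ge\psi-C_0\delta$ on $G$, where $C_0=1/(1-\max_Gh)$.

For $0<t<1$, let
\[
w'=(1-t)w_\delta+2t\psi,\qquad w=\psi+M_\eta(w'-\psi),
\]
where $0<\eta\le\delta$ is so small that $w'<-\eta$ on $\partial\Cs$. Then $w\in\mathcal{W}$. With $\theta=M_\eta'(w'-\psi)\in[0,1]$,
\begin{align*}
\nabla w&=\theta\nabla w'+(1-\theta)\nabla\psi,\\
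\A w&\ge\theta\A w'+(1-\theta)\A\psi .
\end{align*}
Hence $H[w]\le\theta H[w']+(1-\theta)H[\psi]$. Furthermore, $\theta=1$ outside $L=G\cap\{t\psi<(C_0+1)\delta\}$. By convexity of $H$,
\[
J_\rho^c\le\int_G\rho\big(|v|^2+2\delta+tH[2\psi]\big)+\int_L\rho H[\psi].
\]
The volume of $L$ tends to zero with $\delta$. Let $\delta\to0$ and then $t\to0$.
\end{proof}

\begin{lemma}
\label{lem:sound}
Let $q,v$ be smooth, with $0\le q\le1-h$ and $\A_vq<0$ on $G$, and $q=1$ on $\partial\Cs$. Then there are smooth reach-avoid controllers equal to $k+\Theta v$ on $G$ whose costs tend to $I_G(v)$.
\end{lemma}
\begin{proof}
Multiply $v$ by cutoffs that equal $1$ on $G$ and whose supports shrink to $G$. Start from $x\in G$ and stop on entering $\Xr\cup\partial\Cs$. By Dynkin's formula, the stopping time has finite mean, and the probability of stopping on $\partial\Cs$ is at most $q(x)\le1-h(x)$.
\end{proof}

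\textbf{The proof of Proposition \ref{prop:rec}:}
\begin{proof}
Let $q=e^{-w}$ and $\xi=\sg w$. The hypothesis says that $\A_\xi q<0$, and it gives $\kappa_w=0$. Thus $v=(1-t)v_w+t\xi$ satisfies $\A_vq<0$ on $G$ for $0<t\le1$. So does every sufficiently close smooth approximation of $v$. Apply Lemma \ref{lem:sound} and let $t\to0$.
\end{proof}

Theorem \ref{thm:exact} requires four more lemmas. The first combines two certificates and adds their costs.

\begin{lemma}
\label{lem:min}
Let $Q\subset G$ be compact and let $\kappa\ge0$ be continuous. For $i=1,2$, let $q_i,v_i$ be smooth, with $\A_{v_i}q_i<\kappa q_i$ on $Q_i=Q\cap\{q_i\le q_{3-i}\}$. Put $q=q_1-M_\eta(q_1-q_2)$. For all small $\eta>0$ there is a smooth $v$ with $\A_vq<\kappa q$ on $Q$ and
\[
I_Q(v)\le I_{Q_1}(v_1)+I_{Q_2}(v_2)+o(1)\quad(\eta\to0).
\]
\end{lemma}
Note that $0\le\min\{q_1,q_2\}-q\le\eta$, and that $q=\min\{q_1,q_2\}$ where $|q_1-q_2|\ge\eta$.
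\begin{proof}
Let $d=q_1-q_2$, $\theta=M'(d/\eta)$ and $\mathcal{B}_i=\A_{v_i}-\kappa$. Then
\begin{align*}
\mathcal{B}_iq={}&(1-\theta)\mathcal{B}_iq_1+\theta\mathcal{B}_iq_2\\
&-\tfrac1{2\eta}M''(d/\eta)|\sg d|^2+O(\eta).
\end{align*}
We claim that $\min_i\mathcal{B}_iq<0$ on $Q\cap\{|d|\le\eta\}$ for small $\eta$. Otherwise take violating points along a sequence $\eta\to0$. We may assume that they converge to some $x\in Q_1\cap Q_2$, and that $\theta\to\theta_0$.

If $\theta_0=0$, then $\mathcal{B}_1q<0$ eventually. If $\theta_0=1$, then $\mathcal{B}_2q<0$ eventually. So $0<\theta_0<1$, and $M''(d/\eta)$ stays away from zero. This forces $\sg d(x)=0$. Consequently $\mathcal{B}_1d(x)=\mathcal{B}_2d(x)$. If this number is nonnegative, then $\mathcal{B}_1q_2\le\mathcal{B}_1q_1<0$ at $x$. Otherwise $\mathcal{B}_2q_1<\mathcal{B}_2q_2<0$ at $x$. Either case is a contradiction, which proves the claim.

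Hence the open sets $\{\mathcal{B}_1q<0,\ d<2\eta\}$ and $\{\mathcal{B}_2q<0,\ d>-2\eta\}$ cover $Q$. Take a subordinate partition of unity and put $v=\chi_1v_1+\chi_2v_2$. Then $\A_vq<\kappa q$ and $|v|^2\le\chi_1|v_1|^2+\chi_2|v_2|^2$ on $Q$. The sets $Q\cap\{d<2\eta\}$ and $Q\cap\{d>-2\eta\}$ decrease to $Q_1$ and $Q_2$, which gives the cost bound.
\end{proof}

Call a compact set $K\subset\Cs$ \emph{free} if, for every $\eta>0$, there are smooth $z>0$ and $v$ on $\R^n$ such that
\begin{itemize}
\item $z<\eta$ on $K$, and $z>1$ on $\partial\Cs$;
\item $\A_vz<0$ on $Z=G\cap\{z\le1\}$, and $I_Z(v)<\eta$.
\end{itemize}
Compact subsets of $\Xr$ are free, since $Z$ can be made empty. Finite unions of free sets are free. Indeed, given $z_1$ and $z_2$, apply Lemma \ref{lem:min} with $\kappa=0$ and $Q=G\cap\{\min_iz_i\le1\}$. Then add the smoothing parameter to the result, so that it is at least $\min_iz_i$. We refer to this operation as \emph{merging}.

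Write $\A=Y_0+\frac12\sum_{j=1}^mY_j^2$, where $Y_1,\dots,Y_m$ are the columns of $\sigma$ and $Y_0$ is a smooth vector field. A \emph{transversal of codimension $d$} is the zero set $\Sigma$ of a smooth map $y$ from an open subset of $\Cs$ to $\R^d$ such that $Dy\,\sigma$ has rank $d$ on $\Sigma$. A \emph{slice} is a transversal of codimension $m$. Slices pass through every point of $\Cs$.

\begin{lemma}[Channels]
\label{lem:chan}
Let $\Sigma$ be a transversal of codimension $d\ge3$, and let $K'$ be free. Let $\ell$ be a smooth function on $\Sigma$ with $L=\{\ell\le0\}$ compact. Suppose that at each point of $L\setminus K'$ one of the following holds:
\begin{enumerate}
\item[(a)] $Y\ell\ne0$ for some vector $Y$ that is tangent to $\Sigma$ and lies in the range of $\sigma$;
\item[(b)] $d=m$, $Y_0$ is tangent to $\Sigma$, and $Y_0\ell<0$.
\end{enumerate}
Then every compact set $K\subset\{\ell<0\}$ is free.
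\end{lemma}
\begin{proof}
Fix $\eta>0$, and take $z',v'$ for $K'$ as in the definition. Let $F=\eta+e^{\Lambda\ell}$, with $\Lambda>0$ so large that $F<2\eta$ on $K$.

Let $E(s)$, $s\in\Sigma$, be a smooth right inverse of $Dy\,\sigma$. The map $(s,a)\mapsto\exp(\sigma E(s)a)s$, with $a\in\R^d$, gives coordinates on a neighborhood of $L$ in $\Cs$. In these coordinates the vector field $\sigma E(s)a$ is $a\cdot\partial_a$. Extend $F$ so that it does not depend on $a$.

In case (a), $\sg F\neq0$ at the point concerned. In case (b), $F$ is constant along the integral curves of $Y_1,\dots,Y_m$ through the point, so $\A F=Y_0F<0$. The compact set $L'=L\cap\{z'\ge\eta\}$ misses $K'$. Hence $v_0=-\Lambda'\sg F$, with $\Lambda'$ large, gives $\A_{v_0}F\le-c<0$ near $L'$. Also $\A_{v_0}|a|^4\le C_1|a|^2$ near $L$, for some $C_1>0$.

For small $r>0$, put
\[
z=F+\frac{|a|^4}{r^4},\qquad v=v_0-\frac{C_1E(s)a}{|a|^2+r^6}.
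\]
The set $\{z\le1\}$ lies in the compact set $N_r=\{s\in L,\ |a|\le r\}$. Using a cutoff, extend $z,v$ to $\R^n$, unchanged near $N_r$ and with $z>1$ off $N_r$.

Since $z>\eta$ on $N_r$, the set $\{z\le\min(1,z')\}$ lies in $N_r\cap\{z'\ge\eta\}$, which shrinks to $L'$ as $r\to0$. On this set, for small $r$,
\begin{align*}
\A_vz&\le-c+\frac{C_1|a|^2}{r^4}\Big(1-\frac{4|a|^2}{|a|^2+r^6}\Big)\\
&\le-c+C_1r^2<0,
\end{align*}
because the bracket is negative when $|a|^2\ge r^6$. Finally, $|v|\le C/|a|$ on $N_r$, so $I_{N_r}(v)=O(r^{d-2})\to0$. Merging $z$ with $z'$ proves the lemma, since $\eta$ was arbitrary.
\end{proof}

\begin{lemma}
\label{lem:free}
If $m\ge4$ and $P_k>0$ on $\Cs$, then every compact subset of a slice is free.
\end{lemma}
\begin{proof}
Say that a slice $S$ is \emph{free at} $x\in S$ if a compact neighborhood of $x$ in $S$ is free. Let $\F$ be the set of $x\in\Cs$ such that every slice through $x$ is free at $x$. Then $\Xr\subset\F$, and it suffices to prove $\F=\Cs$.

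\emph{Step 1. Let $\Gamma(t)=\exp(t\sigma c)x'$, $0\le t\le1$, be an embedded arc in $\Cs$, with $c\in\R^m\setminus\{0\}$. If some slice $S_0$ is free at $x'$, then $\Gamma(1)\in\F$.}

Let $S_1$ be any slice through $\Gamma(1)$. For $0<t<1$, choose a slice $S_t$ through $\Gamma(t)$. For $0\le t\le1$, define $y_t$ near $\Gamma(t)$ by
\[
y_t(\exp(\sigma a)s)=tc+a,\qquad s\in S_t,\ a\in\R^m .
\]
On a small neighborhood of $\Gamma(t)$ we have $y_t(\Gamma(t'))=t'c$. There $Dy_t\,\sigma$ has positive definite symmetric part, since it equals $I$ at $\Gamma(t)$.

Combine finitely many of these maps by a partition of unity, using only $y_0$ near $\Gamma(0)$ and only $y_1$ near $\Gamma(1)$. Call the result $y$. The maps agree on $\Gamma$, so the derivatives of the partition cancel there. Thus $y(\Gamma(t))=tc$, and $Dy\,\sigma$ is invertible near $\Gamma$.

The set $y^{-1}(\R c)$ is a transversal of codimension $m-1\ge3$. It contains $S_0$ and $S_1$ near the two endpoints. The field $Y=\sigma(Dy\,\sigma)^{-1}c$ satisfies $Yy=c$ and has $\Gamma$ as an integral curve. Hence $(t,s)\mapsto\exp(tY)s$ parametrizes an open piece $\Sigma$ of this transversal, for $-2\epsilon<t<1+2\epsilon$ and $s\in S_0$ near $x'$, with $\epsilon>0$ small.

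Choose a smooth function $\vartheta$ whose only critical point is a minimum at $0$, with $\vartheta(-\epsilon)=\vartheta(1+\epsilon)=0$. Put $\ell=\vartheta(t)+\Lambda|s-x'|^2$. For large $\Lambda$, the set $\{\ell\le0\}$ is compact and meets $\{t=0\}$ in a free set. Elsewhere $Y\ell\neq0$. Since $\ell(\Gamma(1))<0$, Lemma \ref{lem:chan} shows that $S_1$ is free at $\Gamma(1)$.

\emph{Step 2. If some slice $S$ is free at $x$, then $\F$ contains a neighborhood of $x$.}

Points near $x$ have the form $\exp(\sigma c)s$, with $c$ small and $S$ free at $s$. Those with $c\ne0$ lie in $\F$ by Step 1. Applying Step 1 to a reversed arc then gives $s\in\F$.

In particular, $\F$ is open. By Step 1, short integral curves of $Y_1,\dots,Y_m$ through a point of $\Cs\setminus\F$ stay outside $\F$.

\emph{Step 3.} Suppose $x_0\in\Cs\setminus\F$. Apply Lemma \ref{lem:conv} with $u=k$, $\varphi=P_k(x_0)1_{\{x_0\}}$ and $\delta<P_k(x_0)$. The resulting $p$ has a positive maximum over the compact set $\overline{\Cs}\setminus\F\subset G$, attained at some $x_1\in\Cs$. By Step 2, $Y_jp=0$ and $Y_j^2p\le0$ at $x_1$ for $1\le j\le m$. Since $\A p(x_1)>0$, we get $Y_0p(x_1)>0$. Therefore $Y_0(x_1)$ is not in the range of $\sigma(x_1)$, and $\exp(tY_0)x_1\in\F$ for small $t>0$.

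In flow-box coordinates for $Y_0$ centered at $x_1$, take a linear subspace that contains $Y_0$ and is complementary to the range of $\sigma(x_1)$. Near $x_1$ it is a slice $S$, with coordinates $(t,\zeta)$, $|t|<3\epsilon$, in which $Y_0=\partial_t$. For small $\epsilon$ we have $(\epsilon,0)\in\F$. So $K'=\{|t-\epsilon|\le\epsilon',\ |\zeta|\le\epsilon'\}$ is free for some $\epsilon'\in(0,\epsilon)$.

Choose a smooth $\vartheta$ whose only critical point is a minimum at $\epsilon$, with $\vartheta(-\epsilon)=\vartheta(\epsilon+\epsilon')=0$. For large $\Lambda$, the function $\ell=\vartheta(t)+\Lambda|\zeta|^2$ satisfies case (b) of Lemma \ref{lem:chan}, and $\ell(x_1)<0$. Thus $S$ is free at $x_1$. By Step 2, $x_1\in\F$, a contradiction.
\end{proof}

\begin{lemma}[Traps]
\label{lem:trap}
Let $m\ge3$. Let $O$ be open, with $\overline O\subset\Cs$, and suppose that $m$ fixed rows of $\sigma$ form an invertible matrix $B(x)$ on $\overline O$. Let $\kappa\ge0$ be continuous with compact support in $O$, let $v$ be smooth, and let $\eta>0$. Then there are a finite union $K\subset O$ of compact subsets of slices, and a smooth function $\phi\ge1$ on $\R^n\setminus K$, such that $\phi=1$ off $O$ and
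\begin{gather}
\A_v\phi\ge(\kappa-\eta)\phi,\label{trap1}\\
I_G(v+\sg\log\phi)\le I_G(v)+2\int_{\Cs}\rho\kappa+\eta.\label{trap2}
\end{gather}
\end{lemma}
\begin{proof}
\emph{Step 1: construction.} Write $x=(y,\zeta)$, where $y\in\R^m$ corresponds to the chosen rows. By uniform approximation, we may assume $\kappa=\chi^{m+1}|\det B|$ with $0\le\chi\in C_c^\infty(O)$. Take $0\le\omega\in C_c^\infty(B_1)$ on $\R^m$, with $\omega=1$ on $B_{1/2}$, and put
\[
\Phi_\theta(a)=c_m\omega(a)|a|^{2-m-\theta},\quad c_m=\frac{2}{(m-2)|\mathbb{S}^{m-1}|}.
\]
Off the origin, $\frac12\Delta\Phi_0$ equals a function $\Xi\in C_c^\infty$ that vanishes on $B_{1/2}$. By the divergence theorem, $\int\Xi=1$. Using Riemann sums, fix $\tau>0$ so small that
\begin{equation}
\label{riemann}
\Big|\tau^m\chi^{m+1}\sum_{i\in\mathbb{Z}^m}\Xi\big(B^{-1}(y'-\tau i)\big)-\kappa\Big|<\frac\eta2
\end{equation}
for all $x\in O$ and $y'\in\R^m$.

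For small $\delta>0$, put $\theta=\sqrt\delta$, $\nu=m-2+\theta$, and
\begin{gather*}
a_i=B(x)^{-1}(y-\tau\delta i),\quad
U_i=\tau^m\delta^2\chi^{m+1}\Phi_\theta(a_i/\delta),\\
\phi=1+\sum_iU_i,\qquad K=\operatorname{supp}\chi\cap\{y\in\tau\delta\mathbb{Z}^m\}.
\end{gather*}
The number of nonzero terms at a point is bounded independently of $\delta$. Fix $c\in(0,\frac12)$ so small that the \emph{cores} $\{|a_i|<c\delta\}$ are disjoint in $O$. All error terms below are uniform as $\delta\to0$, with $\tau$ and $c$ fixed.

\emph{Step 2: the generator.} Since $Da_i\,\sigma=I+O(|a_i|)$, every locally smooth function $F$ on $\R^m$ satisfies
\[
\A_v(F\circ a_i)=\tfrac12\Delta F+O(|a_i||\nabla^2F|+|\nabla F|).
\]
Outside core $i$, therefore, $U_i=O(\delta^2)$, $\nabla U_i=O(\delta)$, and
\begin{equation}
\label{far}
\A_vU_i=\tau^m\chi^{m+1}\Xi(a_i/\delta)+O(\theta).
\end{equation}

Inside core $i$, write $r=|a_i|$. Then $U_i=\chi^{m+1}\Psi$, where $\Psi=c_m\tau^m\delta^{m+\theta}r^{-\nu}$, and
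\[
\A_v\Psi=\big(\tfrac12\nu\theta+O(r)\big)\Psi/r^2 .
\]
For $j=1,2$ and $t>0$ we have $\chi^{m+1-j}\le t^{-j}\chi^{m+1}+t^{m+1-j}$. Taking $t=r\delta^{-3/4}$ gives
\[
\chi^m\Psi/r+\chi^{m-1}\Psi\le2\delta^{3/4}U_i/r^2+o(1).
\]
Up to a constant factor, this bounds the terms in which a derivative falls on $\chi^{m+1}$. Since $\delta^{3/4}=o(\theta)$ and $\theta/r^2\ge\delta^{-3/2}$, we obtain in the core
\begin{gather}
\A_vU_i\ge\kappa U_i-o(1),\label{near}\\
|\sg U_i|\le(m-2+o(1))U_i/r+o(1).\label{grad}
\end{gather}
Summing \eqref{far} and \eqref{near}, and using \eqref{riemann}, gives $\A_v\phi\ge\kappa\phi-\eta/2-o(1)$. This proves \eqref{trap1} for small $\delta$.

\emph{Step 3: the cost.} Let $v_1=\sg\log\phi$. Outside the cores, $v_1=o(1)$. In core $i$, by \eqref{grad},
\[
|v_1|\le(1+o(1))\frac{m-2}{r}\,\frac{U_i}{1+U_i}+o(1).
\]
Fix $\zeta$, and suppose that the section of core $i$ at $\zeta$ meets $\operatorname{supp}\chi$. Put $x_i=(\tau\delta i,\zeta)$ and $a=B(x_i)^{-1}(y-\tau\delta i)$. On this section $r=(1+o(1))|a|$, and $U_i\le A|a|^{-\nu}$ with
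\[
A=c_m(\tau\delta)^m\big(\chi^{m+1}(x_i)+o(1)\big).
\]
The substitution $t=A|a|^{-\nu}$ gives
\begin{align*}
&\int_{\R^m}\frac{(m-2)^2}{|a|^2}\Big(\frac{A|a|^{-\nu}}{1+A|a|^{-\nu}}\Big)^2da\\
&\quad=\frac{(m-2)^2}{\nu}|\mathbb{S}^{m-1}|A^{1-\theta/\nu}\int_0^\infty\frac{t^{\theta/\nu}\,dt}{(1+t)^2}\\
&\quad=2(\tau\delta)^m\big(\chi^{m+1}(x_i)+o(1)\big),
\end{align*}
where we used $\delta^\theta\to1$. Multiply by the Jacobian $|\det B(x_i)|$ and the weight $\rho(x_i)+o(1)$. Sum over the $O(\delta^{-m})$ relevant indices and integrate in $\zeta$. The Riemann sums converge, so
\[
\limsup_{\delta\to0}I_{\Cs}(v_1)\le2\int_{\Cs}\rho\kappa .
\]
The cores have total volume at most $Cc^m$, with $C$ independent of $c$. By the Cauchy--Schwarz inequality, $\limsup|\int_G\rho\,v\cdot v_1|\le Cc^{m/2}$. Since $\phi$ does not depend on $c$, this cross term tends to zero. This proves \eqref{trap2} for small $\delta$.
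\end{proof}

\textbf{The proof of Theorem \ref{thm:exact}:}
\begin{proof}
Fix $w\in\mathcal{W}$ and $\eta>0$. By Theorem \ref{thm:lower} and Lemma \ref{lem:sound}, it suffices to find $q,v$ as in that lemma with $I_G(v)\le\int_G\rho H[w]+6\eta$.

\emph{Step 1: strict inequalities.} Let $q_0=e^{-w-th}$ with $t>0$ small. Then $q_0=1$ on $\partial\Cs$, and $q_0<1-h$ on $G\cap\Cs$. Apply Proposition \ref{prop:H} to $w+th$, increase the rescue rate by a small constant, and smooth the input. This gives a smooth $v_0$ and a continuous $\kappa_0>0$ with $\A_{v_0}q_0<\kappa_0q_0$ on $G$ and
\[
I_G(v_0)+2\int_G\rho\kappa_0\le\int_G\rho H[w]+\eta .
\]

\emph{Step 2: the boundary layer.} Put $q_b=1-h$ and $v_b=\Lambda\sg h$. By Assumption \ref{as2}, $\A_{v_b}q_b<0$ on $\partial\Cs$ for large $\Lambda$. Choose $\epsilon>0$ so that this inequality holds on $L=\{0\le h\le\epsilon\}$, and $I_L(v_b)<\eta$. Choose $\gamma>0$ with $q_0+2\gamma<q_b$ on $G\cap\{h\ge\epsilon\}$.

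The compact set $G\cap\{q_0+\gamma\le q_b\}$ lies in $\Cs$. Take a continuous $\kappa_1\ge0$ that equals $\kappa_0$ on this set, has compact support in $\Cs$, and satisfies $2\int_{\Cs}\rho\kappa_1\le2\int_G\rho\kappa_0+\eta$. Apply Lemma \ref{lem:min} to $q_0+\gamma$ and $q_b$, with $Q=G$ and rate $\kappa_1$. We obtain smooth $q_1,v_1$ with $q_1=1$ on $\partial\Cs$ and
\begin{gather*}
0<q_1\le q_0+\gamma,\quad \A_{v_1}q_1<\kappa_1q_1\quad\text{on }G,\\
I_G(v_1)+2\int_{\Cs}\rho\kappa_1\le\int_G\rho H[w]+3\eta .
\end{gather*}

\emph{Step 3: removing the rescue rate.} By a partition of unity, $\kappa_1$ is a finite sum of functions to which Lemma \ref{lem:trap} applies. We remove them one at a time. Suppose that $q,v$ are smooth, $q\ge1$ on $\partial\Cs$, and
\[
q>0,\qquad\A_vq<(\kappa+\kappa')q\quad\text{on }G,
\]
where $\kappa$ is one summand and $\kappa'\ge0$ is the sum of those remaining. Choose any $\eta'>0$ so small that $\A_vq<(\kappa+\kappa'-\eta')q$ on $G$. Take $K$ and $\phi$ from Lemma \ref{lem:trap} with tolerance $\eta'$, and put
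\[
\tilde q=q/\phi+\eta',\qquad\tilde v=v+\sg\log\phi .
\]
On $G\setminus K$, the product rule gives Doob's identity
\[
\A_{\tilde v}\tilde q=\frac q\phi\Big(\frac{\A_vq}{q}-\frac{\A_v\phi}{\phi}\Big)<\kappa'\tilde q .
\]

By Lemma \ref{lem:free}, $K$ is free. Fix $R>\max_Gq+\eta'$. Take $z,v_z$ as in the definition of a free set, with $Rz<\eta'$ on $K$ and cost below $\eta'$. Multiply $q/\phi$ and $\tilde v$ by a cutoff with values in $[0,1]$ that vanishes near $K$ and equals $1$ near $\{Rz\ge\eta'\}$. Then $\tilde q$ and $\tilde v$ are smooth on $G$, and $\eta'\le\tilde q<R$ there.

Near $G\cap\{\tilde q\le Rz\}$ nothing has been changed. On $G\cap\{Rz\le\tilde q\}$ we have $z\le1$. Hence Lemma \ref{lem:min} applies to $\tilde q$ and $Rz$, with $Q=G$ and rate $\kappa'$. It gives smooth $q',v'$ with $q'>1$ on $\partial\Cs$ and
\begin{gather*}
0<q'\le q+\eta',\quad\A_{v'}q'<\kappa'q'\quad\text{on }G,\\
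I_G(v')\le I_G(v)+2\int_{\Cs}\rho\kappa+3\eta' .
\end{gather*}

After finitely many such steps with small tolerances, we have smooth $q_2,v_2$ with $q_2>1$ on $\partial\Cs$ and
\begin{gather*}
0<q_2\le q_0+2\gamma,\quad\A_{v_2}q_2<0\quad\text{on }G,\\
I_G(v_2)\le\int_G\rho H[w]+4\eta .
\end{gather*}

\emph{Step 4: conclusion.} By the choice of $\gamma$, the set $G\cap\{q_b\le q_2\}$ lies in $L$. Apply Lemma \ref{lem:min} to $q_2$ and $q_b$, with $Q=G$ and rate zero. The result satisfies $0<q\le1-h$ and $\A_vq<0$ on $G$, $q=1$ on $\partial\Cs$, and the required cost bound. Thus $J_\rho=J_\rho^c$. The statements about $J^*$ follow from $\rho_-|v|^2\le|\Theta v|^2\le\rho_+|v|^2$.
\end{proof}

Theorem \ref{thm:gap} rests on the following inequality. Its constant does not depend on the supremum of the drift.

\begin{lemma}
\label{lem:harnack}
Let $q>0$ be a $C^2$ solution of $\Delta q+b\cdot\nabla q=0$ on $\overline{B_r(x)}\subset\R^3$, with $b$ continuous. Let $q_*$ be the largest number such that $q\ge q_*$ on at least half of $B_{r/2}(x)$. Put
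\[
T=\log\frac{q_*}{q(x)},\qquad E=1+\frac1r\int_{B_r(x)}|b|^2 .
\]
Then $T\le C_0E$ for an absolute constant $C_0$.
\end{lemma}
\begin{proof}
By scaling, assume $x=0$, $r=1$ and $q_*=1$. Suppose $T>C_0E$, with $C_0$ large. The function $w=\log q$ satisfies $\Delta w+|\nabla w|^2+b\cdot\nabla w=0$. Testing with the square of a cutoff bounds $\int_{B_{1/2}}|\nabla w|^2$ by $CE$. Since $0$ is a median of $w$ on $B_{1/2}$, Poincar\'e's inequality gives
\[
\int_{B_{1/2}}\big(w^2+|\nabla w|^2+|b|^2\big)\le CE .
\]

The function $\mu(t)=\min_{\overline{B_t}}q$ is nonincreasing, with values in $(0,e^{-T}]$. Split $[\frac14,\frac12]$ into $N$ intervals of length $2\delta$, where $\delta=1/(8N)$. By counting, some interval $[t-\delta,t+\delta]$ satisfies both
\begin{gather*}
\mu(t)-\mu(t+\delta)\le24\delta e^{-T},\\
\int_{||x|-t|<\delta}\big(w^2+|\nabla w|^2+|b|^2\big)\le C\delta E .
\end{gather*}
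By the minimum principle, $\mu(t)=q(x')$ for some $x'$ with $|x'|=t$. The function
\[
q'=q-\mu(t+\delta)+\delta e^{-T}
\]
is a positive solution on $\overline{B_\delta(x')}$, and $q'(x')\le25\delta e^{-T}$. Let $T',E',q'_*$ be its associated quantities on this ball. Then $E'\le C_1E$, where $C_1\ge2$ is absolute and in particular independent of $N$. We take $N=\lceil e^{2C_1T}\rceil$.

Outside a set of radii of length $\delta/100$, the spheres $S=\partial B_{t'}$ with $|t'-t|<\delta/2$ satisfy $\|w\|_{H^1(S)}^2\le CE$. The Moser--Trudinger inequality \cite{moser1971} gives $\int_S\exp(cw^2/\|w\|_{H^1(S)}^2)\le C$, with absolute constants $c,C>0$. So on these spheres the set $\{w\le-T/2\}$ has area at most $Ce^{-cT^2/(CE)}$. This is below $\delta^2/100$ if $C_0$ is large enough.

Each remaining sphere meets $B_{\delta/2}(x')$ in area at most $\pi\delta^2$. Hence $\{w\le-T/2\}$ occupies volume at most $(1+\pi)\delta^3/100$ in $B_{\delta/2}(x')$, which is less than half of that ball. Therefore $q_*'\ge e^{-T/2}-e^{-T}\ge e^{-T}$, and
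\[
T'\ge\log\frac1{25\delta}\ge C_1T .
\]

Thus $T'>C_0E'$ and $T'\ge2T$. Iterating, we obtain positive solutions on nested balls, with the same bounded drift, for which $T\to\infty$. This contradicts the classical Harnack inequality \cite[Thm.~8.20]{gilbarg2001}, which bounds $T$ in terms of an upper bound for $r\sup|b|$.
\end{proof}

\textbf{The proof of Theorem \ref{thm:gap}:}
\begin{proof}
Let $u$ be locally Lipschitz and $E=1+\int_{\Cs}|u|^2$. The function $q=1-P_u$ is the $C^2$ solution on $G$ of $\Delta q+2u\cdot\nabla q=0$, with $q=1$ on $\partial B_5$ and $q=0$ on $\partial B_1$ \cite[Thm.~6.14]{gilbarg2001}. For $|x|>1$, the function $w=-\log q\ge0$ satisfies
\[
|\nabla w|^2=\Delta w+2u\cdot\nabla w .
\]
Test this with $\chi^2$, where $\chi=1$ for $|x|\ge2$ and $\chi=0$ near $\overline{B_1}$. The boundary term on $\partial B_5$ is nonpositive, because $w$ vanishes there. With Poincar\'e's inequality we get $\int_{2<|x|<5}w^2\le CE$.

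Fix $x_0$ with $|x_0|=3$. Every median of $w$ on $B_{1/2}(x_0)$ is at most $C\sqrt E$. Lemma \ref{lem:harnack} on $B_1(x_0)$ now gives an absolute constant $C_2$ with
\begin{equation}
\label{point}
-\log(1-P_u(x_0))\le C_2\Big(1+\int_{\Cs}|u|^2\Big).
\end{equation}

Let $h_0=(5/|x|-1)/8$ for $|x|\ge1$, extended smoothly to $B_1$ with values in $(0,1)$. Take $0\le\omega\in C_c^\infty(B_1)$ with $\omega(0)=C_2(N+1)$. For $0<\epsilon<1$, define $h$ by
\[
1-h=(1-h_0)\,e^{-\omega((x-x_0)/\epsilon)} .
\]
Assumptions \ref{as1} and \ref{as2} hold, and \eqref{point} gives $J^*\ge N$. For large $\Lambda$, the function $e^{-\Lambda(25-|x|^2)}$ is at most $1-h$ on $G$ and has no critical point there. Lemma \ref{lem:sound}, with $v$ a large negative multiple of its gradient, gives $J^*<\infty$.

Finally, $h_0$ is harmonic on $G$, so $H[\psi]=0$ on $G\setminus B_\epsilon(x_0)$ by \eqref{rescue}. On $B_\epsilon(x_0)$ we have $H[\psi]=O(\epsilon^{-2})$. Thus $J_1^c=O(\epsilon)$, which is at most $1/N$ for small $\epsilon$.
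\end{proof}

\textbf{The proof of Proposition \ref{prop:sdp}:}
\begin{proof}
Let $\psi_d=\sum_{j\le d}h^j/j+h^{d+1}/(1-\bar h)$. Then $\psi_d\ge\psi$ on $G$, $\psi_d=0$ on $\partial\Cs$, and $\psi_d\to\psi$ in $C^2(G)$. Every feasible point of \eqref{sdp} therefore has $w\in\mathcal{W}$ and $c\ge H[w]$ on $G$. Its cost is at least $J^c_\rho$.

Conversely, let $w\in\mathcal{W}$. Since $\nabla h\ne0$ on $\partial\Cs$, the function $(w-\psi)/h$ is smooth and nonnegative on $G$. Approximate it in $C^2(G)$ by a polynomial $w_1$ that is positive on $G$. Replacing $w$ by $\psi_d+hw_1$, with $d$ large, changes $\int_G\rho H[w]$ arbitrarily little. For this new $w$ and $\epsilon>0$, put
\[
\beta=\max\{|\xi|^2,2|\A w|\}+\epsilon,\qquad c=\frac{(\A w-\beta/2)^2}{\beta}+\epsilon .
\]
Then $c\le H[w]+2\epsilon$, and both matrices in \eqref{lmi} are positive definite on $G$. They remain so when $c$ and $\beta$ are replaced by close polynomial approximations. When the description of $G$ includes a ball constraint, every symmetric polynomial matrix that is positive definite on $G$ is certified \cite{scherer2006}. Letting the errors tend to zero completes the proof.
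\end{proof}

\end{document}
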